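# MATCHING FORESTS, DIRECTED CUTS, AND FACTOR-CRITICAL AUGMENTATION

Claude

*Autonomous unpublished manuscript*

Let $H$ be a graph of odd order, and let $L$ be a set of non-adjacent pairs of vertices, called *links*, with nonnegative integer weights. The *length* of a link is the distance of its ends in $H$. We ask for a minimum-weight set of links whose addition makes $H$ factor-critical.

We prove that if all links have length at most 3, this problem has a randomized algorithm whose running time is polynomial in the order of $H$ and the largest weight. If length 4 is allowed, the problem is NP-complete, even for trees and unit weights.

The case of length at most 3 contains the problems of finding a maximum-weight matching forest, a minimum dijoin, the minimum number of even ears of a graph, and a minimum-weight spanning hypertree. For a subclass containing the first two, we give a randomized strongly polynomial algorithm. The algorithms rest on a Pfaffian formula for the optimum.

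## 1. Introduction

Matching forests join two subjects, non-bipartite matching and connectivity in directed graphs. Giles [6] introduced them and solved their optimization problem, and Schrijver [17] proved that Giles' inequalities are totally dual integral. Later work gave a faster algorithm and a valuated exchange property (Takazawa [21]), and a covering variant that includes bibranchings (Király and Yokoi [8]).

On the directed side, however, much more is known than what matching forests contain. The theorem of Lucchesi and Younger [14] gives the minimum size of a *dijoin*, a set of arcs meeting every directed cut, and Frank [4] gave an efficient algorithm for the weighted problem. Schrijver [16] (cf. [18], Chapter 57) placed branchings, bibranchings and dijoins in one class of *strong connector* problems. Matching forests are a non-bipartite extension of only the branching part of this class. It is natural to ask whether the whole class, directed cuts included, has a tractable non-bipartite extension.

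We show that it has. A graph $G$ is *factor-critical* if $G-v$ has a perfect matching for each vertex $v$. Let $H=(V,E)$ be a graph with $n:=|V|$ odd, let $L$ be a set of links, and let $w:L\to\mathbb Z_+$. Call $F\subseteq L$ an *augmentation* if $H+F$ is factor-critical. The problem is:

(1) find an augmentation of minimum weight.

We denote this minimum by $\tau_w$.

Our main result (Theorem 2) is that, if all links have length at most 3, then (1) can be solved by a randomized algorithm in time polynomial in $n$ and the largest weight. In particular, an augmentation of minimum size can be found in randomized polynomial time. The bound 3 is best possible, since length 4 gives an NP-complete problem (Theorem 4).

The following problems all reduce to (1) with links of length at most 3 (Sections 4 and 5):

(2)
- (i) maximum-weight matching forests;
- (ii) minimum-weight dijoins and Schrijver's strong connectors, and also dijoins in rooted bidirected graphs;
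- (iii) making a graph factor-critical by contracting a minimum-weight set of edges, which includes minimizing the number of even ears (Frank [5], Szigeti [20]);
- (iv) minimum-weight spanning hypertrees in 3-uniform hypergraphs (Lovász [13], Iwata and Kobayashi [7]).

For a common generalization of matching forests and strong connectors we obtain a randomized strongly polynomial algorithm (Theorem 3). We know of no earlier polynomial-time algorithm for this generalization or for bidirected dijoins, even with unit weights.

We do not obtain a deterministic algorithm for (1), nor a totally dual integral system as in [17]. By (iv), such a system would have to cover weighted spanning hypertrees. For each classical problem in (2) taken alone, a deterministic algorithm is known. What is new is that they are cases of one tractable problem.

The proof starts from an algebraic test for factor-criticality (Lemma 1). This is a variant, for graphs and in any characteristic, of the theorem of Szegedy and Szegedy [19] on odd ear-decompositions and symplectic forms. Our key observation is that adding a link of length at most 3 changes the matrix in this test by a term of rank 2. The Pfaffian is then linear in each link variable, so that a link used for many vertices is paid for only once. For triangles, such terms occur in the tree theorem of Masbaum and Vaintrob [15]. Reading an optimum from a Pfaffian with random entries is due to Lovász [12] and Camerini, Galbiati and Maffioli [2]; see Koana and Wahlström [9] for the delta-matroid version.

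Without a bound on the lengths, (1) contains weighted strong connectivity augmentation, which is NP-hard [3]. A related bipartite problem, with all pairs available at unit cost, was solved in [1].

We give some notation and standard facts. By $G/X$ we denote the graph obtained by shrinking a vertex set $X$ to one vertex, or by contracting an edge set $X$. Loops and repeated edges that arise are deleted. We use (cf. [11], [18]):

(3)
- (i) in a factor-critical graph with at least three vertices, each nonempty stable set $I$ has more than $|I|$ neighbours; in particular, each degree is at least 2;
- (ii) adding an ear (a path or circuit with new internal vertices) of odd length to a factor-critical graph gives a factor-critical graph;
- (iii) if $X$ induces a factor-critical subgraph and $G/X$ is factor-critical, then $G$ is factor-critical.

A matrix is *alternating* if it is skew-symmetric with zero diagonal. Its Pfaffian is denoted by $\operatorname{Pf}$, so that $\det=\operatorname{Pf}^2$. We write $M[U]$ for the principal submatrix on $U$, and $M^v:=M[V\setminus\{v\}]$. The unit vector of $v$ is $\chi^v$, the all-one vector is $\mathbf 1$, and $a\wedge b:=ab^T-ba^T$.

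## 2. A Pfaffian formula for augmentations

Let $G=(V,E)$ be a graph and $\mathbb K$ a field. Define

(4) $Z(G):=$ the space of alternating $V\times V$ matrices $M$ over $\mathbb K$ such that $M\mathbf 1=0$, and $M_{uv}=0$ whenever $uv\notin E$.

This is the space of circulations on $G$. A circuit $v_0,v_1,\dots,v_k=v_0$ gives the element $\sum_i\chi^{v_{i-1}}\wedge\chi^{v_i}$. The fundamental circuits of a maximal forest give a basis of $Z(G)$, over every field.

**Lemma 1.** *Let $\mathbb K$ be infinite, and let $X\subseteq V$ be nonempty and induce a connected subgraph of $G$. Then $G/X$ is factor-critical if and only if $M[V\setminus X]$ is nonsingular for some $M\in Z(G)$.*

**Proof.** Summing the rows in $X$, and the columns in $X$, maps $Z(G)$ into $Z(G/X)$ and leaves $M[V\setminus X]$ unchanged. This map is onto. Indeed, given an element of $Z(G/X)$, put the value of each edge on one corresponding edge of $G$. The row sums then vanish outside $X$ and add up to 0 on $X$. So they can be corrected along a spanning tree of $G[X]$. Hence we can assume that $X=\{r\}$.

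Let $M\in Z(G)$ with $M^r$ nonsingular. Then the kernel of $M$ is spanned by $\mathbf 1$. Choose $v\in V$, and let $z$ be in the kernel of $M^v$, extended by $z_v:=0$. Then $Mz$ vanishes outside $v$. As $\mathbf 1^TMz=0$, we have $Mz=0$. So $z$ is a multiple of $\mathbf 1$, and hence $z=0$. Therefore $\operatorname{Pf}M^v\ne0$, and any nonzero term of this Pfaffian gives a perfect matching in $G-v$.

Conversely, let $G$ be factor-critical. For each $v$, the Pfaffian of the Tutte matrix of $G-v$ is a nonzero polynomial. As $\mathbb K$ is infinite, there is an alternating matrix $N$, supported on $E$, with all $N^v$ nonsingular. Since $|V|$ is odd, $Nz=0$ for some $z\ne0$. No $z_v$ is 0, as $N^v$ is nonsingular. Then $M:=\operatorname{diag}(z)\,N\operatorname{diag}(z)$ belongs to $Z(G)$, and $M^r$ is nonsingular. ∎

We also need a standard expansion (cf. [7]). For a set $\Lambda$ of indices, put $y^\Lambda:=\prod_{\ell\in\Lambda}y_\ell$.

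**Lemma 2.** *Let $N$ be an alternating matrix of even order, and let $(a_\ell,b_\ell)$ be finitely many pairs of vectors. Let $B_\Lambda$ have as columns the $a_\ell$ and $b_\ell$ with $\ell\in\Lambda$. Then*

$$\operatorname{Pf}\Big(N+\sum_\ell y_\ell\,a_\ell\wedge b_\ell\Big)=\sum_\Lambda\pm\,y^\Lambda\operatorname{Pf}\begin{pmatrix}N&B_\Lambda\\-B_\Lambda^T&0\end{pmatrix}.\tag{5}$$

**Proof.** Let $B$ consist of all the vectors, and let $D$ be block diagonal, with blocks $y_\ell^{-1}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Taking a Schur complement gives

$$\operatorname{Pf}\begin{pmatrix}N&B\\-B^T&D\end{pmatrix}=\operatorname{Pf}D\cdot\operatorname{Pf}(N+BD^{-1}B^T).$$

Here $BD^{-1}B^T=\sum_\ell y_\ell\,a_\ell\wedge b_\ell$. Expand the left-hand side in the entries of $D$, and multiply by $\prod_\ell y_\ell$. ∎

We now return to problem (1), and assume that all links have length at most 3. For each link $e=uv$, choose $u',v'$ such that consecutive vertices in the sequence $u,u',v',v$ are equal or adjacent in $H$. Define

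$$a_e:=\chi^u-\chi^{v'}\qquad\text{and}\qquad b_e:=\chi^{u'}-\chi^v.\tag{6}$$

Then

$$a_e\wedge b_e=\chi^u\wedge\chi^{u'}+\chi^{u'}\wedge\chi^{v'}+\chi^{v'}\wedge\chi^v+\chi^v\wedge\chi^u.\tag{7}$$

So $a_e\wedge b_e$ belongs to $Z(H+e)$, and its entries at $e$ are $\pm1$.

Let $\mathbb K$ be any field, let $C_1,\dots,C_k$ be a basis of $Z(H)$, and fix $r\in V$. With indeterminates $x_i$ and $y_e$, define

$$M(x,y):=\sum_{i=1}^kx_iC_i+\sum_{e\in L}y_e\,a_e\wedge b_e.\tag{8}$$

By Lemma 2, there are polynomials $c_F(x)$ with

$$\operatorname{Pf}M(x,y)^r=\sum_{F\subseteq L}c_F(x)\,y^F.\tag{9}$$

**Theorem 1.** *If all links have length at most 3, then $F\subseteq L$ is an augmentation if and only if $c_{F'}\ne0$ for some $F'\subseteq F$. Hence, if an augmentation exists,*

$$\tau_w=\min\{w(F)\mid c_F\ne0\}.\tag{10}$$

**Proof.** We can replace $\mathbb K$ by an infinite extension. Let $M\in Z(H+F)$. By (7), subtracting suitable multiples of the $a_e\wedge b_e$ with $e\in F$ makes all entries of $M$ at links zero, and leaves an element of $Z(H)$. So $Z(H+F)$ consists exactly of the matrices $M(x,y)$ with $y_e=0$ for all $e\notin F$.

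By Lemma 1, $F$ is therefore an augmentation if and only if (9) remains a nonzero polynomial when these $y_e$ are set to 0. That is, if and only if $c_{F'}\ne0$ for some $F'\subseteq F$. As $w\ge0$, (10) follows. ∎

The polynomial (9) is homogeneous of degree $\frac12(n-1)$. So each inclusionwise minimal augmentation has at most $\frac12(n-1)$ links.

## 3. Links of length at most three

The existence of an augmentation can be tested by applying a matching algorithm to $H+L$. We assume that one exists, and put $W:=\max\{1,\max_e w(e)\}$.

**Theorem 2.** *Let all links have length at most 3. Then there are randomized algorithms, each succeeding with probability at least $\frac34$, that find:*

- *(i) a minimum-weight augmentation, in time polynomial in $n$ and $W$;*
- *(ii) for any given $\varepsilon>0$, an augmentation of weight at most $(1+\varepsilon)\tau_w$, in time polynomial in $n$, $\log W$ and $1/\varepsilon$.*

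**Proof.** Choose a prime $q$ with $2n^3\le q\le4n^3$, and let $\mathbb K:=GF(q)$. Choose values $\xi_i,\eta_e\in\mathbb K$ independently and uniformly. With an indeterminate $\theta$, substitute $x_i:=\xi_i$ and $y_e:=\eta_e\theta^{w(e)}$ in (8). This gives

$$\det M^r=\Big(\sum_{F\subseteq L}c_F(\xi)\,\eta^F\,\theta^{w(F)}\Big)^2.\tag{11}$$

The entries of $M$ are polynomials in $\theta$ of degree at most $W$. So the determinant can be computed in time polynomial in $n$ and $W$.

By (10), the sum in (11) has no term of degree less than $\tau_w$. Its coefficient of $\theta^{\tau_w}$ is the value at $(\xi,\eta)$ of

$$\sum_{F:\,w(F)=\tau_w}c_F(x)\,y^F.$$

This polynomial is nonzero, by (10), and has degree $\frac12(n-1)$. Hence, by the Schwartz–Zippel lemma:

(12) with probability at least $1-n/(2q)$, the lowest power of $\theta$ in (11) is $\theta^{2\tau_w}$.

To find an optimum solution, consider the links one by one. Delete a link whenever its deletion leaves the optimum value unchanged, testing this by (12) with new random values. (If no augmentation is left, the determinant is 0.) There are at most $|L|+1\le n^2$ computations, so all are correct with probability at least $\frac34$.

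In that case, the final set $F$ contains an augmentation of weight $\tau_w$, while no proper subset of $F$ does. So $F$ is an optimum augmentation, and it is inclusionwise minimal. This proves (i).

For (ii), first test whether the links of weight 0 form an augmentation. If not, do the following for each positive value $\mu$ taken by $w$. Delete the links of weight more than $\mu$, and apply (i), if an augmentation is left, to

$$w'(e):=\lfloor n\,w(e)/(\varepsilon\mu)\rfloor.$$

These weights are at most $n/\varepsilon$. Return the lightest augmentation found.

Let $F^*$ be optimum for $w$, and consider the run in which $\mu$ is the largest weight in $F^*$. If this run succeeds, its output $F$ satisfies $|F|\le n$ and $w'(F)\le w'(F^*)$. So

$$w(F)\le\frac{\varepsilon\mu}{n}\big(w'(F)+|F|\big)\le w(F^*)+\varepsilon\mu\le(1+\varepsilon)\tau_w.$$

This proves (ii). ∎

Any output can be checked to be an augmentation, so only its weight is subject to error. Once (8) has been formed, the value $\tau_w$ needs just one polynomial determinant. This takes $\tilde O(Wn^\omega)$ field operations [10], where $\omega$ is an exponent of matrix multiplication.

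## 4. Directed cuts and matching forests

In a *bidirected graph*, each end of each edge is either a *head* ($+$) or a *tail* ($-$). We exclude loops. An arc is an edge with one head and one tail. The *reverse* of an edge is obtained by changing both signs. A path is *directed* if, at each internal vertex, one of its two edges has a head and the other has a tail.

Fix a vertex $r$. Call a bidirected graph *$r$-strong* if each $v\ne r$ is reached from $r$ by a directed path ending with a head, and also by one ending with a tail. A directed graph is $r$-strong if and only if it is strongly connected.

To a bidirected graph $B$ we associate a graph $G(B)$. Its vertices are $r$, and $v^+,v^-$ for each $v\ne r$; we put $r^+:=r^-:=r$. Its edges are $v^+v^-$ for each $v\ne r$, and $u^\alpha v^\beta$ for each edge of $B$ with sign $\alpha$ at $u$ and sign $\beta$ at $v$. Then:

(13) $B$ is $r$-strong if and only if $G(B)$ is factor-critical.

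Indeed, the edges $v^+v^-$ form a perfect matching of $G(B)-r$. So $G(B)-v^\alpha$ has a perfect matching if and only if there is an alternating path of even length from $r$ to $v^\alpha$. These paths correspond to the directed paths in $B$ from $r$ to $v$ that end with sign $-\alpha$.

The reverse of an edge gives the pair $u^{-\alpha}v^{-\beta}$. Its ends are at distance at most 3 in $G(B)$, by way of $u^\alpha$ and $v^\beta$. So Theorem 2 gives:

**Corollary 1.** *Given a bidirected graph with nonnegative integer edge weights and a vertex $r$, one can find a minimum-weight set of edges such that adding their reverses makes it $r$-strong (if such a set exists), by a randomized algorithm in time polynomial in the size of the graph and the largest weight.*

For a weakly connected directed graph, these sets are the dijoins.

We next describe a class in which the size of the weights does not matter. Let $D_0=(V,A_0)$ be a directed graph, let $r\in V$, and let $(V,E,A)$ be a mixed graph, with undirected edges $E$ and arcs $A$. For $F\subseteq E\cup A$, let $D_F$ arise from $D_0$ by adding the arcs in $F\cap A$, and an arc $(r,v)$ for each end $v$ of an edge in $F\cap E$. Call $F$ a *connector* if $D_F$ is strongly connected. We impose:

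(14)
- (i) for each $(u,v)\in A$ there are vertices $s,t$ such that $D_0$ has directed paths (possibly of length 0) from $u$ to $s$, from $t$ to $s$, and from $t$ to $v$;
- (ii) no edge in $E$ meets $r$, and $D_0$ has a directed path to $r$ from each end of each edge in $E$.

If $E=\emptyset$, this is Schrijver's class [16]. Dijoins arise when $A$ consists of the reverses of the arcs in $A_0$.

Matching forests arise as follows. Recall that both ends of an undirected edge count as heads, and that a *matching forest* is a set of edges and arcs that contains no circuit and has at most one head at each vertex. Given a mixed graph on a set $U$, with weights $w\ge0$, add a vertex $r$. Let $A_0:=\{(v,r)\mid v\in U\}$, and add to $A$ the arcs $(r,v)$ for $v\in U$, with weight 0. Then (14) holds, with $s=r$ and $t=v$.

Choose $\kappa>\max_e w(e)$. Give each arc $e$ cost $\kappa-w(e)$ and each undirected edge $e$ cost $2\kappa-w(e)$. In a cheapest connector, no two undirected edges $uv,uv'$ meet, since $uv$ could be replaced by the cheaper arc $(r,v)$. As all costs are positive, no arc is superfluous. Hence each vertex of $U$ has exactly one head. The connectors with this property are the matching forests $F$, completed by arcs from $r$ to the vertices having no head in $F$. Their cost is $\kappa|U|-w(F)$.

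We now show that finding a minimum-weight connector under (14) is a case of (1). We can assume that $D_0$ is transitively closed, that $A\cap A_0=\emptyset$, and that there are no parallel elements in $E$ or in $A$. Let $B_F$ be the bidirected graph consisting of the arcs in $A_0\cup(F\cap A)$, an edge with two tails for each $uv\in E$, and an edge with two heads for each $uv\in F\cap E$.

Then $G(B_F)$ arises from $G(B_\emptyset)$ by adding links. The link of an arc $(u,v)$ has length at most 3, by the sequence $u^-,s^+,t^-,v^+$. So has the link of an edge $uv$, by the sequence $u^+,u^-,v^-,v^+$. Moreover:

(15) $F$ is a connector if and only if $G(B_F)$ is factor-critical.

To see this, let $F$ be a connector and $v\ne r$. A path from $v$ to $r$ in $D_F$, read backwards, is a directed path in $B_F$ ending with a tail. Next take a shortest path from $r$ to $v$ in $D_F$. If its first arc $(r,u)$ is not in $B_F$, it comes from an edge $u'u\in F\cap E$. Then $u'$ is not on the path, as the path is shortest. Replace $(r,u)$ by the arc $(u',r)$ and the two-headed edge $u'u$. This gives a directed path in $B_F$ ending with a head. So $B_F$ is $r$-strong, and (13) applies.

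Conversely, if $F$ is not a connector, then some nonempty $Y\subseteq V\setminus\{r\}$ has no entering arc, or no leaving arc, in $D_F$. In the first case, $Y$ contains no end of an edge in $F\cap E$. So $Y^+$ is stable, with all neighbours in $Y^-$. In the second case, $Y$ contains no end of any edge in $E$, by (14)(ii). So $Y^-$ is stable, with all neighbours in $Y^+$. By (3)(i), $G(B_F)$ is not factor-critical. This proves (15).

For the next theorem we use the result of Iwata and Kobayashi [7]. Let the columns of a matrix over a field be partitioned into weighted pairs. Then a minimum-weight *parity base*, that is, a nonsingular square submatrix using all rows and consisting of whole pairs, can be found with a polynomial number of arithmetic operations.

**Theorem 3.** *Assume (14), and let $w:E\cup A\to\mathbb Q_+$. If a connector exists, one of minimum weight can be found, with probability at least $\frac34$, by a randomized strongly polynomial algorithm.*

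**Proof.** For each $uv\in E$, add to $A$ the arcs $(r,u)$ and $(r,v)$, each with weight $w(uv)$. They satisfy (14)(i). This does not change the optimum, since in any connector they can be replaced by $uv$. Now some optimum connector $F^*$ has $F^*\cap E$ a matching, since of two edges $uv,uv'$ the first can be replaced by $(r,v)$. We make the same simplifications as above.

Let $H_0:=G(D_0)$, and let $N(x)$ be the generic element of $Z(H_0)$, with row and column $r$ deleted. Its index set is $V^+\cup V^-$, where $V^\alpha:=\{v^\alpha\mid v\ne r\}$. Consider the following weighted pairs of vectors, with coordinate $r$ deleted:

(16)
- (a) for each $e=(u,v)\in A$, the pair $(\chi^{u^-}-\chi^{t^-},\ \chi^{s^+}-\chi^{v^+})$ given by (6), with weight $w(e)$;
- (b) for each $e=uv\in E$, the pair $(\chi^{u^+},\chi^{v^+})$, with weight $w(e)$;
- (c) for each $e=uv\in E$, the pair $(\chi^{u^-},\chi^{v^-})$, with weight 0.

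For a set $\Lambda$ of these pairs, let $d_\Lambda(x)$ be the coefficient of $y^\Lambda$ in (5), with $N:=N(x)$. Let $F(\Lambda)\subseteq E\cup A$ consist of the elements whose pair of type (a) or (b) is in $\Lambda$. Then:

(17) if $d_\Lambda\ne0$, then $F(\Lambda)$ is a connector.

Suppose not. Put $F:=F(\Lambda)$, and choose $Y$ as in the proof of (15). Consider the matrix $N(x)+\sum_{\ell\in\Lambda}y_\ell\,a_\ell\wedge b_\ell$. Take its rows in $Y^+$ in the first case, and its rows in $Y^-$ in the second case. The pairs of types (b) and (c) in $\Lambda$ do not contribute to these rows. So the rows come from an element of $Z(H_0+(F\cap A))$. They are supported on $Y^-$ (respectively $Y^+$), and each has sum 0. Thus $|Y|$ rows lie in a space of dimension $|Y|-1$. The matrix is singular, contradicting $d_\Lambda\ne0$.

Next:

(18) $d_\Lambda\ne0$ for some $\Lambda$ of weight at most $w(F^*)$.

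Let $R$ be the set of ends of the matching $F^*\cap E$. Put $X:=R^+\cup R^-\cup\{r\}$ and $G:=H_0+(F^*\cap A)$. By (14)(ii) and transitivity, $X$ induces a connected subgraph of $G$. Moreover, $G/X=G(D')$, where $D'$ arises from $D_{F^*}$ by shrinking $R\cup\{r\}$ to $r$. As $D'$ is strongly connected, $G/X$ is factor-critical by (13). By Lemma 1, the generic element of $Z(G)$ has a nonzero Pfaffian after deleting the rows and columns in $X$.

Now in (5) keep only the pairs that belong to elements of $F^*$. Up to sign, the Pfaffian just found is the coefficient of the product of all remaining variables of types (b) and (c). This proves (18).

Choose a prime $q$ with $4|V|\le q\le8|V|$, and substitute uniformly random values $\xi$ from $GF(q)$ for $x$. The polynomial in (18) has degree less than $|V|$, so it stays nonzero with probability at least $\frac34$. By (17), it remains to find a minimum-weight $\Lambda$ with $d_\Lambda(\xi)\ne0$.

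Since $H_0-r$ is bipartite,

$$N(\xi)=\begin{pmatrix}0&S\\-S^T&0\end{pmatrix}$$

for some $V^+\times V^-$ matrix $S$. Each vector in (16) is supported on $V^+$ or on $V^-$. Let the vectors of the first kind be the columns of $P$, and those of the second kind the columns of $Q$. Let $P_\Lambda,Q_\Lambda$ consist of the columns belonging to $\Lambda$. By (5), $d_\Lambda(\xi)\ne0$ if and only if

$$\begin{pmatrix}S&P_\Lambda\\Q_\Lambda^T&0\end{pmatrix}$$

is square and nonsingular. Equivalently, in the matrix

$$\begin{pmatrix}S&P&0\\Q^T&0&I\end{pmatrix},\tag{19}$$

a nonsingular square submatrix is formed by the first block of columns, the columns of the second block that belong to $\Lambda$, and the columns of the third block that do not belong to $\Lambda$.

For each column $g$ of $Q$, add to (19) a new row, and two copies $g',g''$ of the unit column of that row. Pair $g'$ with the column of the third block indexed by $g$, with weight 0. In the pair (16) containing $g$, replace $g$ by $g''$. Any base contains exactly one of $g',g''$. So a union of pairs that occurs in a base contains $g''$ exactly when it omits the column indexed by $g$.

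Finally, factor out the span of the first block of columns. (If these columns are dependent, no $\Lambda$ exists.) The parity bases of the resulting matrix correspond to the sets $\Lambda$ with $d_\Lambda(\xi)\ne0$, and have the same weights. So the algorithm of [7] applies. ∎

## 5. Ear-decompositions and hypertrees

Let $G=(V,E)$ be a connected graph, and let $w:E\to\mathbb Z_+$. Let $\varphi_w$ be the minimum weight of a set $X\subseteq E$ such that $G/X$ is factor-critical. If $G$ is 2-edge-connected and $w=\mathbf 1$, this is the minimum number of even ears in an ear-decomposition of $G$ [5].

Choose $r\in V$ and an integer $\kappa>w(E)$. Let $H$ arise from $G$ by attaching a leaf $v^\circ$ to each $v\ne r$. For each $uv\in E$, take the links $uv^\circ$ and $vu^\circ$, with weight $\kappa+w(uv)$, and the link $u^\circ v^\circ$, with weight $2\kappa$, as far as their ends exist. They have length 2 or 3. We view $uv^\circ$ as the arc $(u,v)$, and $u^\circ v^\circ$ as the undirected edge $uv$. Then:

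(20) the minimum weight of an augmentation of $H$ is $\kappa(|V|-1)+\varphi_w$.

To see $\le$, let $X$ attain $\varphi_w$. We can assume that $(V,X)$ is a forest. Take a perfect matching $N$ of $G/X$ minus the vertex containing $r$. Orient each tree of $(V,X)$ away from its unique vertex that is $r$ or is covered by $N$. These arcs together with $N$ form a matching forest $F$, with one head at each $v\ne r$. As a set of links, $F$ has the required weight.

Each arc of $F$ creates a triangle on its edge. Each tree together with its triangles is factor-critical, by (3)(ii). So $G$ together with all the triangles is factor-critical, by (3)(iii). The edges of $N$ add ears $u,u^\circ,v^\circ,v$ of length 3. Hence $F$ is an augmentation.

To see $\ge$, let $F$ be an optimum augmentation. Its weight is less than $\kappa|V|$, and it covers each leaf $v^\circ$ by (3)(i). So it covers each $v^\circ$ exactly once. The arcs of $F$ contain no circuit, not even one of length 2. Otherwise the leaves at the heads of its arcs would form a stable set violating (3)(i). Let $X\subseteq E$ be the forest underlying these arcs.

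Choose $z\in V$ and a perfect matching of $H+F-z$. In a tree of $(V,X)$ with $k$ vertices, exactly $k-1$ vertices are matched to the leaves belonging to its arcs. The remaining vertex is $z$, or is matched along an edge of $G$, or is an end of a path $u,u^\circ,v^\circ,v$ whose first and last edges are both in the matching. This yields a perfect matching of $G/X$ minus the vertex containing $z$. So $G/X$ is factor-critical, proving (20).

We next consider the case where $H$ is a tree. Then $Z(H)=\{0\}$. By (5), $c_F\ne0$ if and only if the vectors $a_e,b_e$ ($e\in F$), with coordinate $r$ deleted, form a basis. By (6), this gives:

(21) if $H$ is a tree and all links have length at most 3, then $F$ is a minimal augmentation if and only if the $2|F|$ pairs $\{u,v'\}$ and $\{u',v\}$, for $uv\in F$, are the distinct edges of a spanning tree on the vertex set of $H$.

So for trees, [7] solves (1) deterministically, for arbitrary weights.

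Already this case contains (2)(iv). Let $\mathcal T$ be a collection of triples in a set $U$ of odd size, with weights $w\ge0$. A subcollection is a *spanning hypertree* if choosing two pairs from each of its triples gives the distinct edges of a spanning tree on $U$. Choose $r\in U$ and $\kappa>w(\mathcal T)$, and start with the star on $U$ with centre $r$.

For each triple $T=\{r,i,j\}$, take the link $ij$, with weight $w(T)$. For each of the $g$ triples $T=\{i,j,k\}$ that avoid $r$, attach two new leaves $h,h'$ to $i$. Take the links $hh'$, $hj$ and $h'k$, with weights $2\kappa$, $\kappa+w(T)$ and $\kappa$ respectively.

An augmentation must cover all these new leaves. If its weight is less than $(2g+1)\kappa$, it therefore contains, for each such triple, either only $hh'$, or only $hj$ and $h'k$. In (21), the first choice gives the pairs $\{h,h'\}$ and $\{i,h'\}$. The second gives $\{h,r\}$, $\{h',r\}$, $\{i,j\}$ and $\{i,k\}$. The link $ij$ gives $\{i,j\}$ and $\{r,j\}$. Hence the minimal augmentations of weight less than $(2g+1)\kappa$ correspond to the spanning hypertrees, and the weights differ by $2g\kappa$.

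## 6. Links of length four

A link of length 4 closes a circuit of length 5, whose matrix has rank 4. So the argument of Section 2 fails, and in fact the problem becomes hard.

**Theorem 4.** *It is NP-complete to decide whether there is an augmentation with at most a given number of links, even if $H$ is a tree of radius 2 and all links have length at most 4.*

**Proof.** The problem is in NP, since factor-criticality can be tested in polynomial time. We give a reduction from satisfiability. Consider a formula in conjunctive normal form, with nonempty clauses and with $k$ occurrences of literals in total.

The tree $H$ has a centre $r$, and two neighbours $p_C,p'_C$ of $r$ for each clause $C$. For each occurrence $o$ of a literal, in clause $C$ say, it has four leaves $o_1,o_2,o_3,o_4$. If $o$ is unnegated, attach $o_2$ to $p_C$ and $o_3$ to $p'_C$. If $o$ is negated, attach $o_3$ to $p_C$ and $o_4$ to $p'_C$. Attach the other two leaves to $r$. The order of $H$ is odd.

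For each variable, arrange its occurrences cyclically. Take as links the edges of the circuit that passes through $o_1,o_2,o_3,o_4$ for each occurrence $o$ in turn. For each $o$, one link joins the leaves at $p_C$ and $p'_C$; call it *the link of $o$*. It has length 4. Every other link has an end adjacent to $r$, and so has length at most 3.

By (3)(i), an augmentation covers all $4k$ leaves. So it has at least $2k$ links, with equality only if it is a perfect matching on the leaves. Such perfect matchings $F$ correspond to truth assignments: a variable is true if $F$ contains the links $o_2o_3$ of its circuit, and false if $F$ contains the links $o_3o_4$. Thus $F$ contains the link of $o$ exactly when $o$ is true. It suffices to show that $F$ is an augmentation if and only if the assignment satisfies the formula.

Suppose that each clause $C$ has a true literal. Its link forms a circuit of length 5 with $r$, $p_C$ and $p'_C$. Start from $r$, and add one such circuit for each clause. Each remaining link of $F$ then forms an ear of length 3 with the tree edges at its ends. By (3)(ii), $H+F$ is factor-critical.

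Suppose that clause $C$ has no true literal. Then $F$ joins each leaf at $p_C$ to a leaf at $r$. A perfect matching of $H+F-r$ would match $p_C$ to one of its leaves. The $F$-partner of that leaf has no other neighbour in $H+F-r$, and so cannot be matched. Hence $H+F$ is not factor-critical. ∎
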